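\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\medskip\noindent\textit{#1}\par\noindent}
\newcommand{\apphead}[1]{\par\bigskip\noindent\textbf{#1}\par\noindent}

\begin{document}

\title{When Competing Narratives Reveal the Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Eliaz--Spiegler model of competing narratives, a narrative fits a causal
model to accurate statistics, and the public adopts the narratives and policies
that promise the most. We ask what those statistics prove once the causal
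assumptions are discarded. Suppose that actions and consequences are finite,
every consequence is possible under every action, causal models are connected
perfect DAGs, and narrators can choose any auxiliary variables. Then the worst
outcome distribution consistent with the statistics of a most hopeful narrative
is exactly the true outcome distribution of its policy. In every equilibrium,
the statistics of the prevailing narratives jointly identify the true
consequences of every prevailing policy, even when all these narratives are
false and no two share an auxiliary variable. The results hold for narratives of
any size. With two actions and two consequences, they also hold when all
variables must be binary.
\end{abstract}

\section{Introduction}

A traditional defense of free political debate is that the truth emerges from
the clash of partisan arguments. Eliaz and Spiegler (2018), henceforth ES, give
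a reason to doubt it. They represent a narrative by a directed acyclic graph
(DAG) that connects an action to a consequence through auxiliary variables of
the narrator's choosing. Each link is backed by accurate statistics, but the
conclusion obtained by assembling the links can be wrong. The public favors the
most hopeful conclusions. When the supply of narratives is rich, competition
produces opposing camps, each with its own illusion.

This describes what people come to believe. It leaves open what the debate puts
on the record. Imagine a skeptic who listens to all camps, accepts their
statistics and rejects every one of their causal assumptions. She has no data
of her own. She does not know which variables were available to the narrators,
and she draws no inference from their motives. What can she deduce about the
effects of policy?

There are reasons to expect that she can deduce little. A narrator who wants to
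raise false hopes never cites the joint distribution of the action and the
consequence. He can separate the two by a long sequence of variables, and his
rivals can use entirely different ones. ES observe in an example that each
camp's data can contradict the other's independence assumptions, but they also
note that this kind of refutation disappears when the camps use different
variables.

We show that the skeptic can nevertheless deduce the true consequences of every
policy that prevails in equilibrium. We assume that narrators are free to choose
their auxiliary variables, and that their DAGs are connected and
\textit{perfect}. Perfection is the condition that ES use to prevent narratives
from misrepresenting the status quo. We allow any finite sets of actions and
consequences, any true effect of actions that leaves every consequence possible,
and narratives of any size.

The main step concerns a single narrative. Its statistics are consistent with
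many distributions of the consequences of the policy it advocates. Theorem
\ref{thm:one} says that if the variables are chosen to maximize the promise, the
worst of these distributions is the true one. Thus the narrator who makes the
largest promise to a credulous audience also gives the skeptic the strongest
guarantee that accurate statistics can give. If his promise falls short of the
maximum, the guarantee weakens at most in proportion to the shortfall.

Competition turns these one-sided guarantees into identification (Theorem
\ref{thm:eq}). Each camp proves that its policy is no worse than it really is.
The prevailing policies average out to the status quo, whose consequences are on
the record. Hence no policy can be better than it really is. With two actions,
the skeptic recovers the entire mapping from actions to consequences whenever
opinion is divided.

We obtain two further results. ES conjecture that prevailing perfect narratives
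are linear chains of the greatest admissible length. Proposition \ref{prop:long}
proves this for every policy other than the status quo, when the variables are
unrestricted; we make no such claim for binary variables. Theorem \ref{thm:bin}
shows that revelation, on the other hand, does hold in the original setting of
ES, where the action, the consequence and all auxiliary variables are binary.

\head{Related literature}
The belief formation rule is due to Spiegler (2016). Eliaz, Spiegler and Weiss
(2021) find the largest false correlation that a perfect DAG can generate among
Gaussian variables, and show that a linear chain attains it. Our concern is what
the statistics of an optimal narrative identify. We answer this without a closed
form for the narrative.

The conclusion resembles those of Milgrom and Roberts (1986) and Gentzkow and
Kamenica (2017), in which competition among interested parties can improve a
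decision maker's information. Here the narrators address an audience that
accepts their misspecified models, and they succeed in misleading it. Revelation
is a by-product. Schwartzstein and Sunderam (2021) study competing
interpretations of given data. Burkovskaya and Starkov (2026) ask which variables
a sender must disclose to establish or debunk a causal link, when the receiver
sees the full joint distribution of the disclosed variables. Our skeptic sees
only overlapping marginals, so hers is a problem of data combination, as in
Cross and Manski (2002).

With one auxiliary variable, the narrator's problem is mathematically that of
Rayo and Segal (2010). They show that optimally pooled prospects are negatively
ordered, and the case of Theorem \ref{thm:one} with one auxiliary variable and
no shortfall can be deduced from this property. The corresponding dual problem
appears in Rochet and Vila (1994) and Kramkov and Xu (2019). For finitely
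supported distributions, we extend this duality to any number of successive
conditional expectations. Our single-crossing argument is in the spirit of the
crossing lemma of Aubry and Le Daeron (1983).

\section{The Model}

Let $A$ be a finite set of actions and $Y\subset[0,1]$ a finite set of
consequences, each with at least two elements. We identify a consequence with
its payoff. Action $a$ truly leads to consequence $y$ with probability
$\pi(y\mid a)>0$. Fix $\varepsilon\in(0,1/|A|)$. A \textit{policy} is an element
of
\[
D=\{d\in\Delta(A): d(a)\geq\varepsilon\text{ for all }a\}.
\]
Given a historical action frequency $\alpha\in D$, the true joint distribution
is $P(a,y)=\alpha(a)\pi(y\mid a)$. ES study the case in which $A=Y=\{0,1\}$ and
$\pi$ does not depend on $a$.\footnote{References to their results follow the
numbering of the 2018 version.}

\head{Narratives}
Let $R$ be a DAG whose nodes are $a$, $y$ and finitely many auxiliary variables.
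Write $x_i$ for the variable at node $i$ and $R(i)$ for its parents. A
\textit{clique} is a set of pairwise linked nodes, and $R$ is \textit{perfect}
if every $R(i)$ is a clique. The feasible DAGs form a nonempty finite collection
$\mathcal R$. We assume that they are perfect, and connected when the directions
of links are ignored.

A \textit{narrative} is a pair $(p,R)$, where $p$ is a joint distribution of the
variables of $R$ whose marginal over $(a,y)$ is $P$. Except in Sections 3 and 5,
auxiliary variables are real-valued and every such $p$ is feasible. The induced
belief $p_R$ is obtained by drawing each variable in turn from
$p(x_i\mid x_{R(i)})$. An induction along the DAG, using perfection, shows that
$p_R$ and $p$ have the same marginal over every clique. In particular, $p_R$ is
well-defined even if $p$ lacks full support.

\head{Promises and equilibrium}
Let $\ell_d(a)=d(a)/\alpha(a)$. This ratio measures how strongly the policy $d$
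favors $a$, relative to the status quo. The \textit{promise} that $(p,R)$ makes
for $d$ is
\[
V(p,R,d\mid\alpha)=\sum_a d(a)\,\E_{p_R}[y\mid a]=\E_{p_R}[\ell_d(a)\,y].
\]
Its \textit{shortfall} is
\[
\rho(p,R,d)=\sup_{\tilde p}V(\tilde p,R,d\mid\alpha)-V(p,R,d\mid\alpha),
\]
where the supremum is over feasible narratives with the same DAG. A narrative is
\textit{most hopeful} for $d$ if its shortfall is zero. Policies have a
continuous cost $C:D\to\mathbb R$.

\begin{definition}
An equilibrium consists of $\alpha\in D$ and a finitely supported distribution
$\sigma$ over triples $(p,R,d)$, such that each triple in the support maximizes
$V(p,R,d\mid\alpha)-C(d)$, and $\sum\sigma(p,R,d)\,d=\alpha$.
\end{definition}

Narratives and policies in the support are said to \textit{prevail}. We call the
environment \textit{contested} if some DAG in $\mathcal R$ has no link between
$a$ and $y$, and $C$ is differentiable and attains its minimum in the interior
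of $D$. The next result carries the existence and polarization arguments of ES
over to our setting.

\begin{proposition}\label{prop:exist}
Most hopeful narratives exist for every $\alpha$, $R$ and $d$, and an
equilibrium exists. In a contested environment, the policy $d=\alpha$ never
prevails, so every equilibrium has at least two prevailing policies.
\end{proposition}

\head{Evidence}
To compute $p_R$, the audience must be given the marginals $p(x_i,x_{R(i)})$. We
call them the narrative's \textit{evidence}. Equivalently, the evidence consists
of the marginals of $p$ over the cliques of $R$.

\begin{definition}
The identified set $I(p,R)$ consists of the marginals over $(a,y)$ of all
distributions that have the same evidence as $p$. The pooled identified set
$I(\sigma)$ is the intersection of the sets $I(p,R)$ over the support of
$\sigma$.
\end{definition}

The definition of $I(\sigma)$ treats the auxiliary variables of different
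narratives as distinct. If some were shared, the skeptic could only learn more.

The set $I(p,R)$ always contains both the truth $P$ and the narrative's own
belief $p_R(a,y)$. Therefore, a false narrative never identifies the truth by
itself. Every $P'\in I(p,R)$ has the correct marginals over $a$ and over $y$. We
write $P'_d$ for the distribution of consequences that it attributes to $d$:
\begin{equation}\label{eq:layer}
P'_d(y\geq t)=\sum_a d(a)P'(y\geq t\mid a)
=\int_0^{1/\varepsilon}P'(\ell_d\geq s,\;y\geq t)\,ds.
\end{equation}

\section{An Example: Cross-Examining Two Levers}

Let $a=1$ mean that sanctions are imposed on a hostile regime, and let $y=1$
mean that the regime falls. The two variables are independent and each takes the
value 1 half the time. Narratives have the ``lever'' form $a\to x\to y$, with a
binary $x$. In the symmetric equilibrium of Proposition 4 in ES, as the set of
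variables becomes rich, the hawks and the doves respectively use
\[
x^h=\max\{a,y\},\qquad x^v=\max\{1-a,y\}.
\]
Each camp claims that its favored action topples the regime with probability
$2/3$. The true probability is $1/2$.

Consider the hawks' evidence. It says that $x^h=0$ a quarter of the time. Their
table for $(a,x^h)$ says that this happens only when $a=0$, and their table for
$(x^h,y)$ says that it happens only when $y=0$. Any $P'$ consistent with the two
tables therefore has $P'(a=0,y=0)\geq1/4$. Given the marginals, this is
equivalent to
\[
P'(y=1\mid a=1)\geq\tfrac12 .
\]
The hawks have proved that sanctions do no harm. In the same way, the doves'
evidence implies $P'(a=1,y=0)\geq1/4$, which proves that sanctions do no good.
Together the camps have proved that sanctions have no effect, a conclusion that
both reject.

This reasoning relies on the explicit form of $x^h$ and $x^v$. In general,
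optimal variables may be random even given $(a,y)$, and no single one of them
need appear in a table with $a$ and also in a table with $y$. We will have to
argue from optimality alone.

\section{Analysis}

\subsection{What a Hopeful Narrative Proves}

\begin{theorem}\label{thm:one}
Fix $\alpha,d\in D$ and a connected perfect DAG $R$, and let the auxiliary
variables be unrestricted. There is $\kappa>0$, independent of $p$, such that
for every narrative $(p,R)$, every $P'\in I(p,R)$ and all $s,t$,
\begin{equation}\label{eq:main}
P'(\ell_d\geq s,\;y\geq t)\;\geq\;
P(\ell_d\geq s,\;y\geq t)-\frac{\rho(p,R,d)}{\kappa}.
\end{equation}
In particular, if $(p,R)$ is most hopeful for $d$, then $P'_d$ first-order
stochastically dominates $P_d$ for every $P'\in I(p,R)$.
\end{theorem}

The second statement follows from the first by (\ref{eq:layer}). Since $P$
belongs to $I(p,R)$, it means that the truth is the worst case. Inequality
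(\ref{eq:main}) says more: among all distributions consistent with the evidence
of a most hopeful narrative, the truth associates favored actions with good
consequences least often, for every pair of thresholds at once.

To see why optimality matters, suppose that actions and consequences are binary.
If the evidence were consistent with a world in which the policy performs worse
than it actually does, the narrator could make the same promise in that world.
The actual world gives him better material, so he should be able to promise
strictly more in it. One part of the proof establishes such a strict gain. With
more actions or consequences this is not enough, because an alternative world
can be worse at some thresholds and better at others.

The other part of the proof constructs, for each $(s,t)$, an argument that the
skeptic can check. It finds scores $w_0,w_1,\dots,w_{k+1}$ in $[0,1]$, with
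$w_0=\one\{\ell_d\geq s\}$ and $w_{k+1}=\one\{y\geq t\}$, such that the joint
distribution of any two consecutive scores can be read from the evidence. The
triangle inequality gives
\[
P'(w_0\neq w_{k+1})\leq\sum_{i=0}^k\E_p|w_{i+1}-w_i|.
\]
For a most hopeful narrative, the sequence of scores is monotone with
$p$-probability one. The bound is therefore attained by the truth.

Theorem \ref{thm:one} also implies that skeptics exert no discipline on the
choice of variables. Suppose that a narrator with a given policy and DAG
maximizes a strictly positive combination of his promise and the worst expected
payoff consistent with his evidence. The second term cannot exceed the true
payoff, and every most hopeful narrative attains this bound. His optimal
narratives are thus exactly the most hopeful ones, however small the weight on
the credulous part of the audience.

\subsection{The Form of Prevailing Narratives}

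Although their evidence is so informative, the beliefs that these narratives
induce are false. The error grows with the length of the story.

\begin{proposition}\label{prop:long}
Let $d\neq\alpha$, and let the auxiliary variables be unrestricted.\newline
(i) If $a$ and $y$ are not linked in $R$, a most hopeful narrative with DAG $R$
promises strictly more than the true expected payoff of $d$.\newline
(ii) Among connected perfect DAGs with at most $n$ nodes in which $a$ has no
parents, the highest promise for $d$ is attained by the linear DAG
$a\to x_2\to\cdots\to x_{n-1}\to y$ and, up to relabeling, by no other.
\end{proposition}

When these are the feasible DAGs and the environment is contested, Propositions
\ref{prop:exist} and \ref{prop:long} imply that every prevailing narrative is a
linear chain with exactly $n$ nodes.

\subsection{Revelation}

\begin{theorem}\label{thm:eq}
Let the feasible DAGs be connected and perfect, and let the auxiliary variables
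be unrestricted. In every equilibrium $(\alpha,\sigma)$, for every
$P'\in I(\sigma)$ and every prevailing policy $d$, the pair $(\ell_d(a),y)$ has
the same distribution under $P'$ as under $P$. Consequently:\newline
(i) $P'_d=P_d$ for every prevailing policy $d$.\newline
(ii) $I(\sigma)=\{P\}$ if the ratios $\ell_d(a)$ are distinct for some
prevailing $d$. In particular, this holds in every contested environment with
two actions.
\end{theorem}

\begin{proof}
Every prevailing narrative is most hopeful for its policy. By Theorem
\ref{thm:one},
\[
N_d(s,t)=P'(\ell_d\geq s,\;y\geq t)-P(\ell_d\geq s,\;y\geq t)\geq0
\]
for every prevailing $d$. The prevailing policies average to $\alpha$, so
(\ref{eq:layer}) gives
\[
\sum\sigma(p,R,d)\int_0^{1/\varepsilon}N_d(s,t)\,ds=P'(y\geq t)-P(y\geq t)=0 .
\]
Each $N_d(\cdot,t)$ is a nonnegative, left-continuous step function, and it
vanishes outside $(0,1/\varepsilon]$. Hence it is identically zero. This proves
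the first assertion, and (i) and (ii) follow. With two actions, the ratios are
distinct whenever $d\neq\alpha$, so Proposition \ref{prop:exist} gives the last
claim.
\end{proof}

Two implications deserve comment.

\head{Every narrative is refuted by a rival}
In a contested environment, every prevailing narrative overstates the payoff of
its policy, by Propositions \ref{prop:exist} and \ref{prop:long}(i). Its belief
therefore lies outside $I(\sigma)$. Since that belief is consistent with its own
evidence, it must be inconsistent with the evidence of another prevailing
narrative. The two need not have any auxiliary variable in common.

\head{Robustness}
The proof uses only two features of equilibrium: variables are chosen optimally
for each policy, and policies average to the status quo. Camps may therefore
differ in their costs or in the DAGs they can use. If variables are not chosen
optimally, the integral of $N_d(\cdot,t)$ is at least
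$-\rho/(\varepsilon\kappa)$, and these integrals still average to zero. Thus, for
any $\sigma$ whose mean policy is $\alpha$, any $P'\in I(\sigma)$ and any $t$,
\[
\sum\sigma(p,R,d)\,\bigl|P'_d(y\geq t)-P_d(y\geq t)\bigr|
\leq\frac{2}{\varepsilon}\sum\sigma(p,R,d)\,
\frac{\rho(p,R,d)}{\kappa(\alpha,d,R)} .
\]
The skeptic's error is controlled by how far the narrators fall short of their
best promises.

\section{Binary Variables}

The proof of Theorem \ref{thm:one} improves a narrative by giving its variables
additional values. This is impossible in the model of ES, where all variables
are binary. Revelation holds there too, by a different argument.

Let $A=Y=\{0,1\}$, and confine each auxiliary variable to a fixed finite set that
contains $0$ and $1$. Shortfalls and equilibrium are now defined relative to
this restriction. ES further require the conditional distribution of the
auxiliary variables given $(a,y)$ to lie in a set $Q$. Say that $Q$ is
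$\delta$-\textit{dense} if, for each feasible DAG, every conditional
distribution is within $\delta$ of a member of $Q$ in every coordinate.

\begin{theorem}\label{thm:bin}
Let $A=Y=\{0,1\}$, let the feasible DAGs be connected and perfect, and let the
auxiliary variables have fixed finite ranges as above.\newline
(i) If every conditional distribution is feasible, every most hopeful narrative
satisfies (\ref{eq:main}) with no error term, and $I(\sigma)=\{P\}$ in every
equilibrium with more than one prevailing policy.\newline
(ii) For every $\eta>0$ there is $\delta>0$ with the following property. If $Q$
is $\delta$-dense, then in every equilibrium with more than one prevailing
policy, every $P'\in I(\sigma)$ satisfies $\max_{a,y}|P'(a,y)-P(a,y)|<\eta$.
\end{theorem}

Proposition 3 in ES shows that, under their richness condition, exactly two
policies prevail. Their polarization result thus supplies the condition under
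which the debate reveals the truth. The idea behind Theorem \ref{thm:bin} is that
a small change in the evidence can always raise the promise. If the truth were
not at the boundary of the identified set, the modified evidence would still be
consistent with it, and so would be available to the narrator.

We close with two examples that mark the limits of our results.

\head{Coarse variables with many actions and consequences}
Suppose that there are four actions with distinct ratios $\ell_d$ and four
consequences, and consider a lever narrative with binary $x$. One value of $x$
occurs together with at least eight of the sixteen pairs $(\ell_d,y)$. The grid
has seven upward diagonals, so two of these pairs are strictly ordered in both
coordinates. Exchanging their consequences with small probability, at that value
of $x$, preserves both tables and lowers the payoff of $d$. Thus the conclusion
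of Theorem \ref{thm:one} does not extend to arbitrary fixed ranges.

\head{Imperfect DAGs}
Let $Y=\{0,1\}$ and consider $a\to x_2\to y\leftarrow x_3$. Let $x_2$ be uniform
on $m$ values and independent of $(a,y)$. Let $x_3$ differ from $x_2$ with
probability $\eta$ when $y=1$ and with probability $\eta^2$ when $y=0$; when it
differs, it is uniform on the other values. The narrative treats $x_2$ and $x_3$
as independent, so it expects them to differ with probability $1-1/m$. As
$\eta\to0$ and $m\to\infty$, its promise for every policy tends to one, and its
shortfall tends to zero. Yet its evidence is consistent with every distribution
of $(a,y)$ that has the correct marginals. Perfection cannot simply be dropped
from Theorem \ref{thm:one}.

\section{Conclusion}

When narrators use perfect causal models and choose their variables freely,
competition can leave every camp mistaken while putting on the record all that
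is needed to evaluate their policies. Two forces produce this outcome.

\medskip\noindent\textit{Why does a hopeful narrative prove anything?} To
maximize his promise, the narrator must exploit all the favorable association
between actions and consequences that really exists. His statistics then certify
that this association is there.

\medskip\noindent\textit{Why is competition needed?} One narrative's evidence
always admits that narrative's conclusion. The upper bound comes from the other
camps, because their policies must account for the rest of the historical
record.\medskip

Several questions remain. We have no explicit value for $\kappa$, and we do not
know how it varies with the size of the DAG. This matters when statistics are
estimated from finite samples. With more than two actions, Theorem \ref{thm:eq}
does not separate the effects of actions that all camps favor to the same
degree. Finally, when the available variables are far from rich, our results
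apply only through the bound in terms of shortfalls.

\bigskip\noindent{\LARGE Appendix: Proofs}

\apphead{Preliminaries}
Let $F,G$ be bounded real random variables. A $k$-\textit{chain} for $(F,G)$ is a
list $z_1,\dots,z_k$ of random variables, jointly distributed with $(F,G)$ in any
way. They may be vectors, since a vector can be measurably encoded by one real
number. Define
\[
f_0=F,\quad f_i=\E[f_{i-1}\mid z_i],\qquad
g_{k+1}=G,\quad g_i=\E[g_{i+1}\mid z_i].
\]
The chain's \textit{value} is $\E[f_kG]$. It equals $\E[f_ig_{i+1}]$ for
$0\leq i\leq k$, and $\E[f_ig_i]$ for $1\leq i\leq k$. Let $W_k(F,G)$ be the
supremum of the values of $k$-chains. It depends only on the distribution of
$(F,G)$, and $W_0(F,G)=\E[FG]$.

The supremum is attained. Replacing each $z_i$ by $f_i$ does not change the
value. So we may maximize $\E[f_kG]$ over distributions of $(F,G,f_1,\dots,f_k)$
on a compact cube, subject to the given marginal over $(F,G)$ and to
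$\E[(f_{i-1}-f_i)\varphi(f_i)]=0$ for all $i$ and all continuous $\varphi$. This
set of distributions is weakly compact and the objective is continuous.

We use two standard facts about a perfect DAG (Cowell et al.\ (1999), Chapters
4--5; Lauritzen et al.\ (1990)). First, its maximal cliques can be arranged in a
\textit{junction tree}: the cliques containing any given node form a subtree, and
the intersection of two adjacent cliques separates the nodes on its two sides in
the undirected graph. Second, separation in the undirected graph implies
conditional independence under $p_R$. The junction-tree reduction below follows
the first two steps of the proof of Proposition 2 in ES. The converse uses
additive secret sharing.

\begin{lemma}\label{lem:chain}
Let $R$ be a connected perfect DAG with $n$ nodes. There are $k\leq n-2$ and
nonempty sets $S_1,\dots,S_k$ of auxiliary nodes such that, with $S_0=\{a\}$,
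$S_{k+1}=\{y\}$ and $z_i=x_{S_i}$:\newline
(i) Each $S_i\cup S_{i+1}$ is a clique, and $z_0,\dots,z_{k+1}$ is a Markov chain
under $p_R$, for every $p$. Hence $V(p,R,d\mid\alpha)$ is the value, under $p$,
of the chain $z_1,\dots,z_k$ for $(\ell_d(a),y)$.\newline
(ii) With unrestricted variables,
$\max_pV(p,R,d\mid\alpha)=W_k(\ell_d(a),y)$.\newline
(iii) $k=0$ if and only if $a$ and $y$ are linked, and $k=n-2$ if and only if the
undirected graph is a path from $a$ to $y$.
\end{lemma}

\begin{proof}
Take a shortest junction-tree path from a clique containing $a$ to a clique
containing $y$, and list the intersections of consecutive cliques. They are
nonempty by connectedness, and contain neither $a$ nor $y$ by minimality. Add
$\{a\}$ and $\{y\}$ at the ends. In this list, the union of neighbors is a
clique, each set separates the earlier sets from the later ones, and the sets
containing a given node are consecutive. These properties survive the deletion
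of a set that contains one of its neighbors. Perform such deletions until none
is possible, and call the result $S_0,\dots,S_{k+1}$. Part (i) follows, because
consecutive pairs $(z_i,z_{i+1})$ have the same distribution under $p$ and $p_R$.

Each $S_i$ now contains a node that is in no earlier set, and a node that is in
no later set. Hence $k+2\leq n$. If equality holds, exactly one node enters and
exactly one leaves at each step. All the sets are then singletons, and
separation implies that the graph is a path. The other claims in (iii) are
immediate from the construction.

For (ii), take an optimal chain $\zeta=(\zeta_1,\dots,\zeta_k)$, encoded in the
circle group $\mathbb R/\mathbb Z$. Given $(a,y,\zeta)$, draw the auxiliary
variables uniformly from the solutions in this group of
\[
\sum_{j\in S_i}x_j=\zeta_i,\qquad i=1,\dots,k .
\]
Any $x_{S_i}$ satisfying the $i$th equation extends to a solution: proceeding
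rightward and then leftward from $i$, each equation contains a variable that has
not yet been assigned. Thus the solutions form a nonempty coset of a compact
group, and given $(a,y,\zeta)$, the vector $z_i=x_{S_i}$ is uniform on the
solutions of the $i$th equation. So $z_i$ determines $\zeta_i$ and, given
$\zeta_i$, is independent of $(a,y,\zeta)$. By induction, the chains $z$ and
$\zeta$ have the same $f_1,\dots,f_k$, and hence the same value.
\end{proof}

The next lemma is the familiar ironing, or isotonic regression (Barlow et al.\
(1972)).

\begin{lemma}\label{lem:iron}
For bounded $X$ and $T$, there is a nondecreasing function $\gamma$ such that
$h=\gamma(X)$ satisfies $\E[T\mid h]=h$ and $\E[Xh]\geq\E[XT]$. If $T\in[0,1]$,
then $\gamma$ can be taken to have values in $[0,1]$.
\end{lemma}

\begin{proof}
Let $h$ be the $L^2$ projection of $T$ on the closed convex cone of nondecreasing
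functions of $X$. Then $\E[(T-h)(h'-h)]\leq0$ for every $h'$ in the cone. Taking
$h'=h+X$ gives the inequality. Taking $h'=h\pm\varphi(h)$, for bounded
$1$-Lipschitz $\varphi$, gives $\E[T\mid h]=h$. In particular $h$ obeys the same
bounds as $T$, so $\gamma$ can be truncated.
\end{proof}

\apphead{Proof of Theorem \ref{thm:one}}
The proof has three steps.

\head{Step 1: A dual problem}
Let $J=[0,1/\varepsilon]$. For a list $\gamma=(\gamma_1,\dots,\gamma_k)$ of
nondecreasing functions from $J$ to $[0,1]$, and for $s,u\in J$ and $t\in[0,1]$,
define $\Lambda_0(s,t)=st$ and
\[
b_i(s,u,t)=\Lambda_{i-1}(s,\gamma_i(u))+u\,(t-\gamma_i(u)),\qquad
\Lambda_i(s,t)=\sup_{u\in J}b_i(s,u,t).
\]
Each $\Lambda_i$ is Lipschitz and supermodular. Indeed, if $\Lambda_{i-1}$ is
supermodular, then $b_i$ has increasing differences in each pair of arguments,
and maximizing over $u$ preserves supermodularity (Topkis (1978)).

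Unfolding the recursion, $\Lambda_k(s,t)$ is the supremum over
$u=(u_1,\dots,u_k)\in J^k$ of
\begin{equation}\label{eq:B}
B(s,t,u)=sh_1+\sum_{i=1}^ku_i(h_{i+1}-h_i)
=\sum_{i=1}^kh_i(u_{i-1}-u_i)+u_kt,
\end{equation}
where $h_i=\gamma_i(u_i)$, $h_{k+1}=t$ and $u_0=s$. For any chain,
$\E[\gamma_i(f_i)(f_{i-1}-f_i)]=0$. Therefore
\begin{equation}\label{eq:value}
\E\,B(F,G,(f_1,\dots,f_k))=\text{the value of the chain}.
\end{equation}

\begin{lemma}\label{lem:dual}
Let $(F,G)$ take finitely many values in $J\times[0,1]$. Then
\[
W_k(F,G)=\min_\gamma\E\,\Lambda_k(F,G).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:value}), $W_k(F,G)\leq\E\Lambda_k(F,G)$ for every $\gamma$. For the
converse, fix a nonempty finite set $\Phi\subset J$ and consider a zero-sum game
with payoff $\E B(F,G,u)$. The maximizer chooses a conditional distribution of
$u\in\Phi^k$ given $(F,G)$. The minimizer chooses the restriction of $\gamma$ to
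$\Phi$. Both strategy sets are polytopes and the payoff is affine in each
strategy.

Fix a strategy of the maximizer. Let $h_{k+1}=G$ and, for $i=k,\dots,1$, apply
Lemma \ref{lem:iron} with $X=u_i$ and $T=h_{i+1}$ to obtain
$h_i=\gamma_i(u_i)$. Then $\E[u_i(h_{i+1}-h_i)]\leq0$, so by (\ref{eq:B}) the
payoff is at most $\E[Fh_1]$. Since $\E[h_{i+1}\mid h_i]=h_i$, this is the value
of the chain $h_1,\dots,h_k$, which is at most $W_k(F,G)$. By the minimax theorem,
some $\gamma$ satisfies
\[
\E\max_{u\in\Phi^k}B(F,G,u)\leq W_k(F,G).
\]
The set of all lists $\gamma$ is compact under pointwise convergence. Those that
satisfy this inequality form a nonempty closed subset, which shrinks as $\Phi$
grows. Hence one $\gamma$ satisfies it for every finite $\Phi$. As $(F,G)$ takes
finitely many values, the supremum of the left side over $\Phi$ is
$\E\Lambda_k(F,G)$.
\end{proof}

\head{Step 2: A more favorable truth permits a strictly higher promise}
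Consider a probability space with points $(\omega,\theta)$, where
$\theta\in\{-1,1\}$ is a fair sign independent of $\omega$. We may
\textit{enlarge} $\omega$ by appending independent random variables. Any chain
for a pair of variables on this space can be realized on an enlargement. For a
real random variable $X$, let
\[
\partial X(\omega)=\tfrac12\bigl(X(\omega,1)-X(\omega,-1)\bigr).
\]
For an event $K$ determined by $\omega$, let $X^K$ be obtained from $X$ by
reversing $\theta$ on $K$. This reversal preserves probabilities, so $(F,G^K)$
and $(F^K,G)$ have the same distribution. Also,
\begin{equation}\label{eq:swap}
\E[FG^K]-\E[FG]=-2\,\E[\one_K\,\partial F\,\partial G].
\end{equation}

\begin{lemma}\label{lem:swap}
Let $F,G$ be bounded, and let $Z$ be an event of positive probability, determined
by $\omega$, on which $\partial F>0>\partial G$. For every $k\geq0$ there are an
enlargement and an event $K\subseteq Z$, determined by the enlarged $\omega$,
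such that $W_k(F,G^K)>W_k(F,G)$.
\end{lemma}

\begin{proof}
For $k=0$, take $K=Z$ in (\ref{eq:swap}). Let $k\geq1$, assume the lemma for
$k-1$, and suppose that no such $K$ exists on any enlargement. We claim that every
optimal $k$-chain, on any enlargement, satisfies
\begin{equation}\label{eq:signs}
\partial f_1\leq0\leq\partial g_1\quad\text{almost surely on }Z.
\end{equation}
If the first inequality fails, apply the induction hypothesis to $(f_1,G)$ and
$Z\cap\{\partial f_1>0\}$. It gives $K$ with
\[
W_k(F,G^K)\geq W_{k-1}(f_1,G^K)>W_{k-1}(f_1,G)\geq W_k(F,G).
\]
Here the first inequality comes from prefixing $z_1$ to a chain, and the last
from removing $z_1$ from the optimal chain. If the second inequality in
(\ref{eq:signs}) fails, take $K=Z\cap\{\partial g_1<0\}$. Then (\ref{eq:swap})
gives $W_k(F^K,G)\geq\E[F^Kg_1]>\E[Fg_1]=W_k(F,G)$. Both cases contradict our
supposition, which proves the claim.

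Take an optimal chain and apply Lemma \ref{lem:iron} with $X=f_1$ and $T=g_2$.
Replace $z_1$ by the resulting $h$. The new chain has $g_1=h$, and its value is
$\E[Fh]=\E[f_1h]\geq\E[f_1g_2]$, so it is optimal. Since $h$ is a nondecreasing
function of $f_1$, (\ref{eq:signs}) for the original chain gives
$\partial h\leq0$ on $Z$. For the new chain it gives $\partial h\geq0$ on $Z$.
Thus $h$ does not depend on $\theta$ on $Z$.

Let $\tau=\theta$ on $Z$, and let $\tau$ be a new independent fair sign outside
$Z$. Given $h$, the sign $\tau$ is fair. For any bounded $X$ that does not involve
the new sign,
\begin{equation}\label{eq:split}
\E[X\mid h,\tau]=\E[X\mid h]+\tau\,\E[\tau X\mid h]
=\E[X\mid h]+\tau\,\E[\one_Z\,\partial X\mid h].
\end{equation}
Let $\beta=\E[\one_Z\,\partial F\mid h]$. Because $\partial F>0$ on $Z$, we have
$\beta>0$ almost surely on $Z$.

Now take $K=Z\cap\{\partial g_2<0\}$, and consider the chain
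$(h,\tau),z_2^K,\dots,z_k^K$ for $(F,G^K)$. In this chain, $g_2$ is replaced by
$g_2^K$. We have $\E[g_2^K\mid h]=h$ because $h^K=h$, and
$\partial g_2^K=|\partial g_2|$ on $Z$. By (\ref{eq:split}), the chain's value is
\[
\E\bigl[\E[F\mid h,\tau]\,\E[g_2^K\mid h,\tau]\bigr]
=W_k(F,G)+\E[\one_Z\,\beta\,|\partial g_2|].
\]
By our supposition the last term is zero, so $K$ is null. The chain is then an
optimal chain for $(F,G)$ itself. But by (\ref{eq:split}) it has
$\partial f_1=\beta>0$ on $Z$, contradicting (\ref{eq:signs}).
\end{proof}

From now on, let $k$ be given by Lemma \ref{lem:chain}, write $\ell=\ell_d(a)$,
and fix a minimizer $\gamma$ in Lemma \ref{lem:dual} for $(\ell,y)$. Let $s<s'$
be consecutive values of $\ell$, and let $t<t'$ be consecutive elements of $Y$.
We claim that
\begin{equation}\label{eq:kappa}
\kappa_{st}:=\Lambda_k(s',t')-\Lambda_k(s,t')-\Lambda_k(s',t)+\Lambda_k(s,t)>0 .
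\end{equation}
Since $P$ has full support, we can represent $(\ell,y)$ by a pair $(F,G)$ which,
on some event $Z$ of positive probability determined by $\omega$, equals $(s',t)$
when $\theta=1$ and $(s,t')$ when $\theta=-1$. With $K$ from Lemma
\ref{lem:swap}, Lemma \ref{lem:dual} gives
\[
0<W_k(F,G^K)-W_k(F,G)\leq\E\Lambda_k(F,G^K)-\E\Lambda_k(F,G)
=\tfrac12\Pr(K)\,\kappa_{st},
\]
as claimed. Let $\kappa$ be the least of the finitely many $\kappa_{st}$. (If
$\ell$ is constant, the theorem is trivial.)

\head{Step 3: Constructing the scores}
Take any narrative $(p,R)$, with shortfall $\rho$. Let $z_i$ be as in Lemma
\ref{lem:chain}, and fix versions of $f_1,\dots,f_k$ that are $J$-valued Borel
functions of $z_1,\dots,z_k$, respectively. Put $h_i=\gamma_i(f_i)$ and
$h_{k+1}=y$, and define
\[
e_i=\Lambda_i(\ell,h_{i+1})-b_i(\ell,f_i,h_{i+1})\geq0,\qquad i=1,\dots,k .
\]
These terms sum to $\Lambda_k(\ell,y)-B(\ell,y,(f_1,\dots,f_k))$. By
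(\ref{eq:value}) and Lemmas \ref{lem:chain} and \ref{lem:dual},
\begin{equation}\label{eq:slack}
\E_p\sum_{i=1}^ke_i=\rho .
\end{equation}
Fix $s<s'$ and $t<t'$ as above. For $i=1,\dots,k+1$, let
\[
\psi_i=\Lambda_{i-1}(s',h_i)-\Lambda_{i-1}(s,h_i),
\]
which is a function of $z_i$. We show that for $i=1,\dots,k$,
\begin{equation}\label{eq:cross}
\psi_{i+1}\leq\psi_i+e_i\ \text{ if }\ell\geq s',\qquad
\psi_{i+1}\geq\psi_i-e_i\ \text{ if }\ell\leq s .
\end{equation}
Abbreviate $b(r,u)=b_i(r,u,h_{i+1})$. This function has increasing differences,
$\psi_i=b(s',f_i)-b(s,f_i)$, and $\psi_{i+1}=\sup_ub(s',u)-\sup_ub(s,u)$.

Suppose that $\ell\geq s'$. If $u\leq f_i$, then $b(s',u)\leq b(s,u)+\psi_i$. If
$u>f_i$, then
\[
b(s',u)-b(s',f_i)\leq b(\ell,u)-b(\ell,f_i)\leq e_i,
\]
so $b(s',u)\leq b(s,f_i)+\psi_i+e_i$. Taking the supremum over $u$ gives the first
inequality in (\ref{eq:cross}).

Suppose that $\ell\leq s$. If $u\geq f_i$, then $b(s,u)\leq b(s',u)-\psi_i$. If
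$u<f_i$, then
\[
b(s,u)-b(s,f_i)\leq b(\ell,u)-b(\ell,f_i)\leq e_i,
\]
so $b(s,u)\leq b(s',f_i)-\psi_i+e_i$. This gives the second inequality.

Let $\chi:\mathbb R\to[0,1]$ equal $0$ up to $\Lambda_k(s',t)-\Lambda_k(s,t)$,
equal $1$ from $\Lambda_k(s',t')-\Lambda_k(s,t')$ onward, and be linear in
between. By (\ref{eq:kappa}), it is nondecreasing with slope at most $1/\kappa$.
Define
\[
w_0=\one\{\ell\geq s'\},\qquad w_i=\chi(\psi_i),\quad i=1,\dots,k+1 .
\]
Supermodularity of $\Lambda_k$ implies $w_{k+1}=\one\{y\geq t'\}$. When $w_0=1$,
the first step of this sequence cannot be upward, and by (\ref{eq:cross}) the
later upward steps sum to at most $\sum_ie_i/\kappa$. When $w_0=0$, the same is
true of downward steps. In both cases,
\[
\sum_{i=0}^k|w_{i+1}-w_i|\leq|w_{k+1}-w_0|+\frac2\kappa\sum_{i=1}^ke_i .
\]
Let $p'$ have the same evidence as $p$, and let $P'$ be its marginal over $(a,y)$.
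Each $|w_{i+1}-w_i|$ is a function of the variables in the clique
$S_i\cup S_{i+1}$, so it has the same expectation under $p'$ and $p$. By the
triangle inequality and (\ref{eq:slack}),
\[
P'(w_0\neq w_{k+1})\leq\sum_{i=0}^k\E_p|w_{i+1}-w_i|
\leq P(w_0\neq w_{k+1})+\frac{2\rho}{\kappa}.
\]
Finally, $\one\{w_0\neq w_{k+1}\}=w_0+w_{k+1}-2w_0w_{k+1}$, and the first two
terms have the same expectation under $P'$ and $P$. This proves (\ref{eq:main})
at the thresholds $(s',t')$. Any other pair of thresholds either defines one of
these events or defines an event whose probability is fixed by the marginals.
$\blacksquare$

\apphead{Proof of Proposition \ref{prop:long}}
Let $(F,G)=(\ell_d(a),y)$, so that $W_0$ is the true expected payoff of $d$. The
only perfect orientation of a path from $a$ to $y$ in which $a$ has no parents is
the linear one. By Lemma \ref{lem:chain}, it therefore suffices to show that
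$W_k$ is strictly increasing in $k$.

Since $F$ is not constant and $P$ has full support, there are two support points
$(s',t)$ and $(s,t')$ with $s<s'$ and $t<t'$. Let $z_1$ pool these two points and
reveal all others. The conditional covariance of $F$ and $G$ is negative on the
pooled event and zero elsewhere, so $W_1>W_0$.

Suppose that $W_k>W_{k-1}$, and take an optimal $k$-chain. Put $u=F-f_1$ and
$v=g_2-g_1$. Deleting $z_1$ leaves a chain of value $\E[Fg_2]\leq W_{k-1}$, so
$\E[uv]=\E[Fg_2]-W_k<0$. Hence $m=\E[u^2\mid z_1]$ and $m'=\E[v^2\mid z_1]$ are
both positive on an event of positive probability.

Let $U$ be independent and uniform on $[-1,1]$, and choose $\eta>0$ with
$\eta|u|,\eta|v|\leq1/4$. Define $\tau=\operatorname{sign}(\eta u-U)$ and
$\tau'=\operatorname{sign}(\eta v-U)$. Given $z_1$, both signs are fair, and
$\E[\tau\tau'\mid z_1]\geq1/2$. Moreover,
\[
\E[F\mid z_1,\tau]=f_1+\eta m\tau,\qquad
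\E[g_2\mid z_1,\tau']=g_1+\eta m'\tau' .
\]
The $(k+1)$-chain $(z_1,\tau),(z_1,\tau'),z_2,\dots,z_k$ thus has value
$W_k+\eta^2\E[mm'\tau\tau']>W_k$. $\blacksquare$

\apphead{Proof of Proposition \ref{prop:exist}}
Most hopeful narratives exist by Lemma \ref{lem:chain}(ii). By Lemma
\ref{lem:dual}, their promise is
\[
\min_\gamma\sum_{a,y}\alpha(a)\pi(y\mid a)\,\Lambda_k(\ell_d(a),y).
\]
By (\ref{eq:B}), the functions $\Lambda_k$ are bounded uniformly in $\gamma$ and
are $1$-Lipschitz in their first argument. The promise is therefore continuous in
$(\alpha,d)$. Apply Kakutani's theorem to the correspondence that assigns to
$\alpha$ the convex hull of the optimal policies. A fixed point is a finite
convex combination of optimal policies, and so yields an equilibrium.

Now let the environment be contested. Let $d^*$ be an interior minimizer of $C$
and let $\bar y=\E_P[y]$. Every narrative promises $\bar y$ for $d=\alpha$, so
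this policy yields at most $\bar y-C(d^*)$. Choose an action $a^0$ with
$d^*(a^0)\geq\alpha(a^0)$. In a feasible DAG with no link between $a$ and $y$, set
every auxiliary variable equal to $\one\{a=a^0,\ y=\max Y\}$, and let
$q\in(0,1)$ be the mean of this indicator. By Lemma \ref{lem:chain}(i), the
promise for $d$ is
\[
\bar y+\frac{q}{1-q}\,(\ell_d(a^0)-1)(\max Y-\bar y).
\]
It is at least $\bar y$ at $d^*$. Moving slightly from $d^*$ toward $a^0$ raises
it at first order, while the cost has zero derivative. This yields strictly more
than $\bar y-C(d^*)$, so $d=\alpha$ does not prevail. $\blacksquare$

\apphead{Proof of Theorem \ref{thm:bin}}
Identify $d$ and $\alpha$ with the probabilities they assign to $a=1$, and let
$\mu=P(y=1)$. For any distribution $q$, write $q(1,1)$ for $q(a=1,y=1)$. Then
\[
V(p,R,d\mid\alpha)=\mu+\frac{d-\alpha}{\alpha(1-\alpha)}
\bigl(p_R(1,1)-\alpha\mu\bigr).
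\]
Thus a most hopeful narrative for $d>\alpha$ maximizes $v=p_R(1,1)$. We show that
every $p'$ with the same evidence as such a narrative satisfies
$p'(1,1)\geq r$, where $r=P(1,1)$. Relabeling the actions gives the reverse
inequality for $d<\alpha$, and there is nothing to prove for $d=\alpha$. If more
than one policy prevails, there is one on each side of $\alpha$, so part (i)
follows.

Let $k$ and $z_i$ be as in Lemma \ref{lem:chain}. If $k=0$, the evidence includes
$P$. Let $k\geq1$. Setting all auxiliary variables equal to $y$ shows that
$v\geq r$, and setting them all equal to $ay$ shows that $v>\alpha\mu$. Also,
$p_R(a,y)$ has full support, because $p_R$ is positive wherever $p$ is.

\head{Step 1: The belief can be perturbed in every direction}
For real functions $\xi_i(z_i,z_{i+1})$, $i=0,\dots,k$, let $q^\xi$ be the
distribution proportional to $p_R\exp(\sum_i\xi_i)$. Under $q^\xi$, the sequence
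$z_0,\dots,z_{k+1}$ is still a Markov chain, since its distribution is a product
of functions of consecutive pairs. By Lemma \ref{lem:chain}(i), $q^\xi$ and
$(q^\xi)_R$ have the same marginal over $(a,y)$.

We claim that the map from $\xi$ to this marginal, which lies in a
three-dimensional simplex, has a surjective derivative at $\xi=0$. In the rest of
this step, expectations are under $p_R$. The derivative of the mean of a function
$H(a,y)$ in the direction $\xi_i$ is the covariance of $H$ and $\xi_i$. If the
claim fails, there is therefore a nonzero $H$ such that
\[
\E[H\mid z_i,z_{i+1}]=0,\qquad i=0,\dots,k .
\]
Regard $H$ as a $2\times2$ matrix. Let $\mathbf a_i,\mathbf y_i\in\mathbb R^2$ be
the conditional distributions of $a$ and of $y$ given $z_i$. By the Markov
property, almost surely
\[
\mathbf a_i^\top H\mathbf y_{i+1}=0\quad\text{and}\quad
\mathbf a_i^\top H\mathbf y_i=0,\qquad i=0,\dots,k .
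\]
If $H$ is invertible, then $\mathbf a_i^\top H\neq0$, and at most one probability
vector is orthogonal to it. Hence $\mathbf y_0=\mathbf y_1=\dots=\mathbf y_{k+1}$.
This makes $y$ a function of $a$, contrary to full support.

Otherwise $H(a,y)=H_1(a)H_2(y)$, where neither factor is identically zero.
Conditioning on $a$ and on $y$ gives
\[
H_1(a)\,\E[H_2\mid a]=0,\qquad H_2(y)\,\E[H_1\mid y]=0 .
\]
Since $v>\alpha\mu$, the matrix $p_R(y\mid a)$ is invertible, so $\E[H_2\mid a]$ is
not identically zero. Thus $H_1$ vanishes at exactly one action. By full support,
$\E[H_1\mid y]\neq0$ for both values of $y$, which forces $H_2=0$. This
contradiction proves the claim.

By the submersion theorem, there are distributions $q^m\to p_R$ of the form
$q^\xi$ that have marginals $\alpha$ and $\mu$ and satisfy $q^m(1,1)>v$.

\head{Step 2: Slack in the identified set permits a better narrative}
Suppose that $p'$ has the same evidence as $p$ and that $r'=p'(1,1)<r$. Put
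\[
c_m=\frac{q^m(1,1)-r}{v-r'},\qquad \tilde p^m=q^m+c_m(p'-p_R).
\]
Then $c_m>0$ and $c_m\to(v-r)/(v-r')<1$. Hence $q^m\geq c_mp_R$ for large $m$,
and $\tilde p^m$ is a probability distribution. It has marginals $\alpha$ and
$\mu$, and $\tilde p^m(1,1)=r$, so its marginal over $(a,y)$ is $P$. Thus
$(\tilde p^m,R)$ is a feasible narrative. Because $p'$ and $p_R$ have the same
evidence, $\tilde p^m$ has the same evidence as $q^m$. Its belief therefore assigns
probability $q^m(1,1)>v$ to $a=y=1$. This contradicts the optimality of $p$, and
proves (i).

\head{Step 3: Dense sets of variables}
On a finite space, the map $p\mapsto p_R$ is continuous for perfect $R$. Indeed,
if $p^m\to p$, every factor of $p^m_R$ converges on the support of $p_R$, and the
limit already has total mass one there.

Suppose that (ii) fails for some $\eta$. Write $P^m$ for the true distribution at
$\alpha_m$. After passing to a subsequence and, if necessary, relabeling the
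actions, we obtain $\delta_m$-dense sets with $\delta_m\to0$, equilibrium
frequencies $\alpha_m$, and prevailing triples $(p^m,R,d_m)$ with
$d_m>\alpha_m$, such that some distribution $\hat p^m$ has the same evidence as
$p^m$ and satisfies $\hat p^m(1,1)\leq P^m(1,1)-\eta$. By compactness, we may
assume that $\alpha_m\to\alpha\in D$, $p^m\to p$ and $\hat p^m\to\hat p$. Density
and continuity imply that $p$ maximizes $p_R(1,1)$ over all conditional
distributions at $\alpha$. But $\hat p$ has the same evidence as $p$ and
$\hat p(1,1)\leq P(1,1)-\eta$, contradicting Step 2. $\blacksquare$

\begin{thebibliography}{99}

\bibitem{AL} Aubry, S. and P. Y. Le Daeron (1983), ``The Discrete
Frenkel--Kontorova Model and Its Extensions I,'' \textit{Physica D} 8.

\bibitem{BBBB} Barlow, R., D. Bartholomew, J. Bremner and H. Brunk (1972),
\textit{Statistical Inference under Order Restrictions}, Wiley.

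\bibitem{BS} Burkovskaya, A. and E. Starkov (2026), ``Causal Persuasion,''
arXiv:2604.20664.

\bibitem{CDLS} Cowell, R., A. P. Dawid, S. Lauritzen and D. Spiegelhalter (1999),
\textit{Probabilistic Networks and Expert Systems}, Springer.

\bibitem{CM} Cross, P. and C. Manski (2002), ``Regressions, Short and Long,''
\textit{Econometrica} 70.

\bibitem{ES} Eliaz, K. and R. Spiegler (2018), ``A Model of Competing
Narratives,'' arXiv:1811.04232. Revised version in \textit{American Economic
Review} 110 (2020), 3786--3816.

\bibitem{ESW} Eliaz, K., R. Spiegler and Y. Weiss (2021), ``Cheating with
Models,'' \textit{American Economic Review: Insights} 3. Earlier version:
arXiv:1911.01251.

\bibitem{GK} Gentzkow, M. and E. Kamenica (2017), ``Competition in Persuasion,''
\textit{Review of Economic Studies} 84.

\bibitem{KX} Kramkov, D. and Y. Xu (2019), ``An Optimal Transport Problem with
Backward Martingale Constraints Motivated by Insider Trading,''
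arXiv:1906.03309.

\bibitem{LDLL} Lauritzen, S., A. P. Dawid, B. Larsen and H.-G. Leimer (1990),
``Independence Properties of Directed Markov Fields,'' \textit{Networks} 20.

\bibitem{MR} Milgrom, P. and J. Roberts (1986), ``Relying on the Information of
Interested Parties,'' \textit{RAND Journal of Economics} 17.

\bibitem{RS} Rayo, L. and I. Segal (2010), ``Optimal Information Disclosure,''
\textit{Journal of Political Economy} 118.

\bibitem{RV} Rochet, J.-C. and J.-L. Vila (1994), ``Insider Trading without
Normality,'' \textit{Review of Economic Studies} 61.

\bibitem{SS} Schwartzstein, J. and A. Sunderam (2021), ``Using Models to
Persuade,'' \textit{American Economic Review} 111.

\bibitem{S} Spiegler, R. (2016), ``Bayesian Networks and Boundedly Rational
Expectations,'' \textit{Quarterly Journal of Economics} 131.

\bibitem{T} Topkis, D. (1978), ``Minimizing a Submodular Function on a Lattice,''
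\textit{Operations Research} 26.

\end{thebibliography}

\end{document}
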